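\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Price of Leaving the I.I.D.\ Model in Online Optimization:\\ Tight Regret Bounds via Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
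\maketitle

\begin{abstract}
How much harder does an optimization problem become when its data are no longer i.i.d., but not yet arbitrary? Existing answers assume either that the fully adversarial problem is already solvable or that the losses satisfy a uniform law of large numbers. In high dimension, convex optimization need not have either property. We answer the question without these assumptions. Suppose that a problem with bounded losses can be solved to excess risk $An^{-1/p}$ from $n$ i.i.d.\ samples, where $p\ge2$. We obtain regret $O\big((AT)^{p/(p+1)}\beta^{1/(p+1)}\big)$ against every adaptive adversary whose distributions are, on average, within relative entropy $\beta\ge 1$ of a known reference. This bound is tight already for convex Lipschitz losses: up to a universal constant for $\beta\ge\log T$, and up to a logarithm for all $\beta\ge1$. In particular, the rate $n^{-1/2}$ turns into regret $T^{2/3}$ rather than $\sqrt T$. It follows that smoothed online learning can be polynomially harder than statistical learning, and that between the two extremes linear losses are not the hardest convex losses. We also show that learnability itself is never lost: a problem is learnable from i.i.d.\ data if and only if it is learnable against smoothed adversaries with an unknown base measure.
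\end{abstract}

\section{Introduction}

In stochastic convex optimization (SCO) the losses are drawn independently from one distribution. In online convex optimization (OCO) they are arbitrary. To study what lies in between, Sachs, Hadiji, van Erven and Guzm\'an \cite{sachs}, building on \cite{rst}, consider a \emph{stochastically extended adversary} (SEA), which selects a new distribution in every round. The basic question about this model is the following. \emph{If we know how hard a problem is for i.i.d.\ data, how hard can an SEA make it?}

Two lines of work give partial answers. The first starts from the adversarial end. It takes a problem whose worst-case regret is already of order $\sqrt T$, and replaces the factor in front of $\sqrt T$ by the variance and the variation of the gradients \cite{sachs,chen}. It does not apply when the adversarial problem is much harder than the stochastic one. The second line, smoothed analysis, starts from the i.i.d.\ end. Its main finding is that an adversary whose distributions have density at most $k$ with respect to a known base measure increases the i.i.d.\ rate only by factors polylogarithmic in $k$ and $T$ \cite{hrs,bdgr}. These results rest on uniform convergence of the losses. Convex optimization, however, is the standard example of a problem that can be learned with far fewer samples than uniform convergence requires \cite{ssss,feldman,burla}. For such problems, neither approach says whether the i.i.d.\ rate survives, or even whether learnability does.

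\paragraph{Main Contribution.}
We determine the worst-case price of an SEA, using no information about the problem except its i.i.d.\ sample complexity. We measure the power of the SEA by the average relative entropy $\bar\beta_T$ between its distributions and a reference distribution $\mu$ known to the learner. Suppose that excess risk $An^{-1/p}$ is achievable from $n$ i.i.d.\ samples, for every distribution. Theorem~\ref{thm:upper} shows that for $\beta\ge1$ and every SEA with $\bar\beta_T\le\beta$,
\begin{equation}\label{eq:main}
 \E[R_T(u)]=O\Big((AT)^{\frac p{p+1}}\,\beta^{\frac1{p+1}}\Big).
\end{equation}
The constant is universal. There is no dependence on the dimension or the geometry, and the losses only need to be bounded. Theorem~\ref{thm:lower} gives a convex Lipschitz problem on which \eqref{eq:main} is attained simultaneously in $A$, $p$, $\beta$ and $T$ when $\beta\ge\log T$. For $1\le\beta<\log T$ it is attained up to a logarithm. In other words, if accuracy $\eps$ takes $m(\eps)=(A/\eps)^p$ i.i.d.\ samples, then average regret $\eps$ takes
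\[
 \beta\, m(\eps)/\eps
\]
rounds in the worst case. The SEA costs exactly one more power of $1/\eps$. We highlight three conclusions.

\paragraph{Smoothed adversaries.}
Consider problems with i.i.d.\ rate $n^{-1/2}$, and densities bounded by $k$, where $k$ is at least a fixed polynomial in $T$. Under uniform convergence at this rate the regret is $\sqrt T\,\mathrm{polylog}(kT)$ \cite{bdgr}. In general the worst-case regret is $\Theta(T^{2/3}\log^{1/3}k)$. So the principle that smoothed online learning is as easy as statistical learning fails for convex optimization, and we identify the rate that replaces it (Section~\ref{sec:smoothed}).

\paragraph{Linear versus convex losses.}
Against a full adversary, convex Lipschitz losses are exactly as hard as linear ones, in every geometry \cite[Proposition~1]{sst}. This reduction underlies most of OCO. We show that it has no counterpart between the extremes. In one and the same geometry, every polynomially long list of linear losses admits regret $O(\sqrt{T\log T})$, while one such list of convex losses forces $\Omega(T^{2/3})$ (Section~\ref{sec:linear}).

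\paragraph{Learnability.}
Theorem~\ref{thm:unknown} treats smoothed adversaries whose base measure is unknown. It implies that every problem that is learnable from i.i.d.\ data has sublinear regret as long as $k=o(T/\log^2T)$. At $k=T$ this is false (Section~\ref{sec:learnable}).

\subsection{Related work}

The variance and variation bounds of \cite{sachs} have been extended to further loss classes and to dynamic regret \cite{chen}, to unconstrained domains \cite{zhao}, and to interval regret \cite{xie}. These algorithms are efficient, whereas ours are information-theoretic.

Smoothed online learning was introduced in \cite{rst}. Near-optimal rates for a known base measure are given in \cite{hrs} for VC classes and in \cite{bdgr} for classes of bounded fat-shattering dimension. Constraints in $f$-divergence are studied in \cite{bp}, and unknown base measures in \cite{brs,blanchard}. All of these works use covering numbers or combinatorial dimensions of the class. The closest black-box result is due to Kakade and Kalai \cite{kk}, who convert a batch learner for binary classification into a learner with regret of order $T^{3/4}$ on a known set of instances. In that setting the i.i.d.\ rate can in fact be recovered \cite{cbs}. Raman, Subedi and Tewari \cite{raman} show that learnability can be lost if only the features are smoothed and the labels are chosen freely from an infinite set. In their example the data as a whole are not smoothed, so there is no conflict with our results.

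Several of our tools are known. Running a learning rule on artificial data to produce a prior or a cover is related to \cite{bns,hklm}. Combining a learning rule with the minimax theorem is the idea behind the compression schemes of \cite{dmy}, which we also use in Theorem~\ref{thm:unknown}. Our update combines Prod \cite{prod} with multi-scale entropic regularization \cite{bdhn,clw}. Chaining appears in online algorithms in \cite{gg} and with relative entropies in \cite{ab}. The new step is to chain \emph{one-sided} approximations that are extracted from the learning rule itself, since two-sided approximations need not exist. To check that our hard instance is easy for i.i.d.\ data we use bagging \cite{breiman}, through its stability \cite{sbw} and a leave-one-out argument; see \cite{montasser} for a related analysis in robust learning.

\paragraph{Outline}
Section~\ref{sec:setting} describes the model. Section~\ref{sec:results} gives the algorithms and the upper and lower bounds, and Section~\ref{sec:implications} their consequences. Section~\ref{sec:conclusion} lists open questions. The proofs are in the appendix.

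\section{Setting}\label{sec:setting}

A \emph{problem} is a loss function $f:\cX\times\Xi\to[0,1]$ on a set of actions $\cX$ and a sample space $\Xi$. For a distribution $\pi$ on $\cX$ we write $f(\pi,\xi)=\E_{x\sim\pi}f(x,\xi)$. For a distribution $\nu$ on $\Xi$ we write $F^\nu(\cdot)=\E_{\xi\sim\nu}f(\cdot,\xi)$. The problem is \emph{convex} if $\cX$ is a convex set and every $f(\cdot,\xi)$ is convex. We write $[T]=\{1,\dots,T\}$, and $\KL$ for relative entropy. Logarithms are natural unless a base is shown.

\subsection{Stochastically Extended Adversarial Model}

We use the protocol of \cite{sachs}, and allow the learner to randomize.

\begin{definition}[SEA]
In round $t$ the learner announces a distribution $\pi_t$ on $\cX$. Knowing $\pi_t$ and the entire past, the SEA chooses a distribution $\cD_t$ on $\Xi$. Then $x_t\sim\pi_t$ and $\xi_t\sim\cD_t$ are drawn independently, and both players observe them. The regret against a fixed $u\in\cX$ is
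\[
 R_T(u)=\sum_{t=1}^T\big(f(x_t,\xi_t)-f(u,\xi_t)\big).
\]
\end{definition}

In a convex problem the learner may play the mean of $\pi_t$, so our upper bounds then hold for deterministic learners. An SEA is \emph{oblivious} if it fixes $\cD_1,\dots,\cD_T$ in advance.

\begin{definition}[Average divergence and smoothness]
Let $\mu$ be a distribution on $\Xi$. The average divergence of the SEA from $\mu$ is
\[
 \bar\beta_T=\frac1T\,\E\bigg[\sum_{t=1}^T\KL(\cD_t\|\mu)\bigg].
\]
The SEA is $k$-smooth with base measure $\mu$ if $\cD_t\le k\mu$ after every history.
\end{definition}

The following models are special cases.
\begin{enumerate}
\item \textbf{I.I.D.\ data.} If $\cD_t=\cD$ for all $t$, then $\bar\beta_T=\KL(\cD\|\mu)$. The SEA is also $1$-smooth with base measure $\cD$.
\item \textbf{Smoothed adversaries.} A $k$-smooth SEA has $\bar\beta_T\le\log k$.
\item \textbf{A known list of losses.} If $|\Xi|\le k$, every SEA is $k$-smooth with respect to the uniform distribution. The same holds, with respect to their average, for an SEA that switches arbitrarily often among $k$ known distributions.
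\item \textbf{Gaussian perturbations.} Let $\xi_t$ be an adversarial vector of Euclidean norm at most $R$ plus noise with law $\mu=\mathcal N(0,\varsigma^2I)$. Then $\bar\beta_T\le R^2/(2\varsigma^2)$ in every dimension, although the densities are unbounded.
\end{enumerate}
Unlike the adversarial variation of \cite{sachs}, the parameter $\bar\beta_T$ does not require consecutive distributions to be close. The second parameter in our bounds describes the problem rather than the adversary.

\begin{definition}[Sample complexity]
A learning rule $\cA$ with sample size $n$ maps $z\in\Xi^n$ to a distribution $\cA(z)$ on $\cX$. Its excess risk is
\[
 \sup_\nu\Big\{\E_{z\sim\nu^n}F^\nu(\cA(z))-\inf_{x\in\cX}F^\nu(x)\Big\}.
\]
We write $m(\eps)$ for the least $n\ge1$ for which some rule has excess risk less than $\eps$.
\end{definition}

\subsection{Assumptions}

\begin{enumerate}[label=\textbf{(A\arabic*)},start=0]
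\item\label{A0} The loss $f$ is known to the learner and takes values in $[0,1]$. The loss, the learning rules and the strategies are measurable.
\item\label{A1} The problem is \emph{learnable}: $m(\eps)<\infty$ for all $\eps>0$.
\item\label{A2} For every $\delta>0$ there is a measurable map from $\cX$ to a finite subset of $\cX$ that changes every $f(\cdot,\xi)$ by at most $\delta$.
\item\label{A3} For some $A\ge1$ and $p\ge2$, and for every $n$, some rule with sample size $n$ has excess risk at most $An^{-1/p}$.
\end{enumerate}
Assumption \ref{A0} is in force throughout. Assumption \ref{A2} is only a compactness condition, and no bound depends on the size of the finite subset. It holds for uniformly Lipschitz losses on a compact domain. Under \ref{A3}, applying the rules to the past samples gives regret $O(AT^{1-1/p})$ on i.i.d.\ data.

\section{Algorithms and Regret Bounds}\label{sec:results}

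\subsection{Known Reference Distribution}\label{sec:known}

Fix $\mu$ and $\beta\ge1$. By \ref{A2} we may describe the algorithm for finite $\cX$. Without uniform convergence, an action need not be close to any simple action. The next lemma shows that it can nevertheless be \emph{replaced} by a simple mixture. Moreover, the replacement can be far from the original only if it is much better on average.

\begin{lemma}[Replacement]\label{lem:replace}
Let $\cX$ be finite, $\beta\ge1$ and $m(\eps)<\infty$. There is a distribution $Q$ on $\cX$, and for each $x\in\cX$ a distribution $P(x)$ on $\cX$, such that $\KL(P(x)\|Q)\le6\beta\, m(\eps)$ and the difference $\Delta(x,\xi)=f(x,\xi)-f(P(x),\xi)$ satisfies
\begin{equation}\label{eq:replace}
 \E_{\xi\sim\nu}[\Delta(x,\xi)]\ge-\eps
 \qquad\text{and}\qquad
 \E_{\xi\sim\nu}[\Delta(x,\xi)^2]\le3\eps+2\,\E_{\xi\sim\nu}[\Delta(x,\xi)]
\end{equation}
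for every $\nu$ with $\KL(\nu\|\mu)\le\beta$.
\end{lemma}

Fix a number of levels $J\ge1$. For $j\in[J]$ let $\eps_j=2^{-j}$ and $m_j=m(\eps_j)$, and let $Q_j,P_j$ be given by Lemma~\ref{lem:replace} at accuracy $\eps_j$. For a distribution $\pi$ write $\pi P_j=\sum_x\pi(x)P_j(x)$. Replacing an action $u$ repeatedly, from fine to coarse, produces a chain of distributions
\[
 r^u=(r^u_1,\dots,r^u_J),\qquad r_J^u=P_J(u),\qquad r^u_j=r^u_{j+1}P_j\quad(j<J).
\]
Let $\cC$ be the convex hull of $\{r^u:u\in\cX\}$. Define the increments
\[
 \Delta_1(x,\xi)=f(x,\xi),\qquad \Delta_j(x,\xi)=f(x,\xi)-f(P_{j-1}(x),\xi)\quad(j\ge2).
\]
With step sizes $\eta_j=\min\big\{\frac12,\sqrt{6\beta m_j/(10\,T\eps_j)}\big\}$, consider the Bregman divergence
\[
 B(q,z)=\sum_{j=1}^J\frac1{\eta_j}\sum_x\Big(q_j(x)\log\frac{q_j(x)}{z_j(x)}-q_j(x)+z_j(x)\Big),
\]
where we discard the coordinates $(j,x)$ that vanish on all of $\cC$. Our algorithm, \emph{Chained Prod}, starts from $z^1=(Q_1,\dots,Q_J)$. In round $t$ it sets
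\begin{equation}\label{eq:algo}
 q^t=\argmin_{q\in\cC}B(q,z^t),\qquad \pi_t=q^t_J,\qquad
 z_j^{t+1}(x)=q_j^t(x)\big(1-\eta_j\Delta_j(x,\xi_t)\big).
\end{equation}
The following is our main upper bound. It is proved, together with Lemma~\ref{lem:replace}, in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Assume \ref{A1} and \ref{A2}, and let $\beta\ge1$. For every SEA with $\bar\beta_T\le\beta$ and every $u\in\cX$, Chained Prod satisfies
\begin{equation}\label{eq:dudley}
 \E[R_T(u)]\le\eps_JT+\sum_{j=1}^J\Big(16\sqrt{\beta\,T\,\eps_j\,m(\eps_j)}+12\,\beta\,m(\eps_j)\Big).
\end{equation}
Under \ref{A3}, a suitable choice of $J$ gives
\[
 \E[R_T(u)]\le112\,(AT)^{\frac p{p+1}}\beta^{\frac1{p+1}}.
\]
\end{theorem}

Exponential weights with the single prior $Q$ would give $\eps T+O(\sqrt{\beta Tm(\eps)})$, which is of order $T^{3/4}$ for $p=2$. Chaining gains the factor $\eps_j$ under the square root in \eqref{eq:dudley}. Classical two-sided chaining would gain $\eps_j^2$, and would recover the i.i.d.\ rate up to a logarithm. We show next that this further gain is impossible.

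\paragraph{Lower Bound}
Theorem~\ref{thm:upper} is tight even if the problem is convex, the SEA is oblivious, and the comparator has zero loss.

\begin{theorem}\label{thm:lower}
There are universal constants $A_0,c>0$ with the following property. Let $A\ge A_0$, $p\ge2$, $\beta\ge1$ and $T\ge A^p(\beta+\log T)$. Then there are a compact convex set $\cX$ of diameter at most $1$ in a finite-dimensional normed space, a problem on $\cX$ with convex $1$-Lipschitz losses that satisfies \ref{A1}--\ref{A3}, and a distribution $\mu$, such that the following holds. For every learner there are $u\in\cX$ and an oblivious SEA with $\KL(\cD_t\|\mu)\le\beta$ for all $t$, for which
\[
 \E[R_T(u)]\ge c\,\min\Big\{1,\frac{\beta}{\log T}\Big\}\,(AT)^{\frac p{p+1}}\beta^{\frac1{p+1}}.
\]
The problem has $|\Xi|\le2^{5w}$, where $w=\lceil\max\{\beta,\log_2(2T)\}\rceil$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. We describe the idea for $p=2$, ignoring logarithms. An action is a distribution on the leaves of a binary tree of depth $b^{-2}$, and the SEA discloses a hidden leaf one bit at a time. A \emph{reveal} loss charges the largest mass on any single node of the next level whose last bit is wrong. Because of this maximum, one convex loss serves all nodes of a level, so a short list of losses suffices. The learner could evade the charge by spreading its mass over many nodes. Faint \emph{check} losses prevent this, by charging about $b$ per round for mass outside the disclosed prefix. If the SEA spends $1/b$ rounds on each bit, then each bit costs a constant either way. The regret is therefore $b^{-2}$ after $T=b^{-3}$ rounds. At the same time, the checks are faint enough for the i.i.d.\ rate to remain $n^{-1/2}$.

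\subsection{Unknown Reference Distribution}\label{sec:unknown}

Some knowledge of $\mu$ is essential in Theorem~\ref{thm:upper}. Any fixed sequence $\xi_1,\dots,\xi_T$ is $T$-smooth with respect to its own empirical distribution, and so has $\bar\beta_T\le\log T$. Yet there are problems, such as learning a threshold on $[0,1]$, with i.i.d.\ rate $n^{-1/2}$ and linear adversarial regret. For $k$-smooth adversaries with $k$ slightly below $T$, however, learning is possible without knowing $\mu$.

Fix $\eps\in(0,1)$, and let $\cA$ be a rule with sample size $m=m(\eps)$ and excess risk less than $\eps$. Split time into blocks of length $s=m\lceil\eps^{-2}\log T\rceil$, and play arbitrarily in the first block. In the block that starts after round $\tau$, run exponential weights afresh on the experts $\cA(\xi_{i_1},\dots,\xi_{i_m})$, for $i_1,\dots,i_m\in[\tau]$. This algorithm uses neither $\mu$ nor $k$. We analyze it in Appendix~\ref{app:unknown}.

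\begin{theorem}\label{thm:unknown}
Assume \ref{A1} and $T\ge3$. For every SEA that is $k$-smooth with respect to some base measure, and every $u\in\cX$, this algorithm satisfies
\[
 \E[R_T(u)]\le3\eps T+\frac{15\log(kT)}{\eps}\sqrt{k\,m(\eps)\,T}.
\]
\end{theorem}

Under \ref{A3}, optimizing $\eps$ gives regret $O\big(T\,(A^pk\log^2(kT)/T)^{1/(p+4)}\big)$. We do not claim that this exponent is optimal.

\section{Implications}\label{sec:implications}

The corollaries in this section are proved in Appendix~\ref{app:implications}.

\subsection{Smoothed Adversaries and Known Lists of Losses}\label{sec:smoothed}

The sample space in Theorem~\ref{thm:lower} is small. Hence the lower bound also applies when the constraint is placed on densities.

\begin{corollary}\label{cor:smoothed}
Let $A\ge A_0$, $p\ge2$, $k\ge(4T)^5$ and $T\ge A^p\log k$. Over all problems that satisfy \ref{A2} and \ref{A3} and all known base measures, the largest minimax regret against $k$-smooth SEAs is
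\[
 \Theta\Big((AT)^{\frac p{p+1}}(\log k)^{\frac1{p+1}}\Big).
\]
The same is true if we consider only convex Lipschitz problems with $|\Xi|\le k$ and an unrestricted adversary.
\end{corollary}

In particular, no bound of the form $T^{1-1/p}\,\mathrm{polylog}(kT)$ follows from the i.i.d.\ rate $n^{-1/p}$. The complexity assumptions in \cite{hrs,bdgr} therefore cannot be replaced by sample complexity.

\subsection{Linear Losses Are Not the Hardest}\label{sec:linear}

The extra power of $1/\eps$ is caused by the nonlinearity of the losses. The geometry alone does not produce it.

\begin{corollary}\label{cor:linear}
For every sufficiently large $T$ there is a compact convex set of diameter at most $1$ in a finite-dimensional normed space with the following two properties.
\begin{enumerate}[label=(\roman*)]
\item For every known list of $N$ linear $1$-Lipschitz losses, regret $O(\sqrt{T\log(NT)})$ is achievable on all sequences from the list.
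\item For some known list of at most $(4T)^5$ convex $1$-Lipschitz losses, regret $O(\sqrt T)$ is achievable on i.i.d.\ sequences, but the minimax regret on arbitrary sequences is $\Theta(T^{2/3}\log^{1/3}T)$.
\end{enumerate}
\end{corollary}

\subsection{Learnability Is Preserved}\label{sec:learnable}

\begin{corollary}\label{cor:learnable}
Let $k_T\ge1$ satisfy $k_T=o(T/\log^2T)$. A problem is learnable if and only if its minimax regret against $k_T$-smooth SEAs with an unknown base measure is $o(T)$.
\end{corollary}

By the example in Section~\ref{sec:unknown}, the range of $k_T$ is optimal up to the logarithms.

\begin{remark}
The proof of Theorem~\ref{thm:unknown} uses the guarantee of $\cA$ only against the comparator $u$. So the theorem and Corollary~\ref{cor:learnable} also hold for improper learning, where both excess risk and regret are measured against a subset of $\cX$. This covers adversarially robust learning of VC classes \cite{mhs} and learning of partial concept classes of finite VC dimension \cite{ahhm}, where uniform convergence fails too. If only the features are smoothed and the labels are chosen adversarially from a set of size $L$, then the pairs are $kL$-smooth, and the results still apply.
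\end{remark}

\section{Conclusion and future work}\label{sec:conclusion}

Sample complexity alone controls what an SEA of bounded divergence can do, and in the worst case the price is one more power of the accuracy. Three questions remain open. First, our lower bound allows constant divergence but uses densities that are polynomial in $T$. For densities bounded by a constant and $p=2$, we only know that the optimal exponent of $T$ lies in $[1/2,2/3]$ when the base measure is known, and in $[1/2,5/6]$ when it is not. Second, Chained Prod replaces the outputs of one learning rule by those of another, so it needs rules that compete with all of $\cX$. We do not know whether \eqref{eq:main} holds for improper learning. Third, our algorithms use full information and are not efficient. It would be interesting to attain \eqref{eq:main} with polynomially many calls to the learning rule.

\newpage
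\appendix

\section{Proofs of Section~\ref{sec:results}}

We use two standard bounds. Exponential weights with $N$ experts, tuned for $n$ rounds, has regret at most $\sqrt{(n\log N)/2}$ on any sequence of at most $n$ loss vectors whose entries lie, in each round, in an interval of length $1$ \cite[Theorem~2.2]{cbl}. For a class $\mathcal H$ of $\{0,1\}$-valued functions of VC dimension at most $V$, any points $a_1,\dots,a_n$ and independent uniform signs $\sigma_i$,
\begin{equation}\label{eq:vc}
 \E\max_{\psi\in\mathcal H}\sum_{i=1}^n\sigma_i\psi(a_i)\le C_0\sqrt{n\min\{V,n\}},
\end{equation}
where $C_0\ge1$ is universal \cite[Section~8.3]{vershynin}.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:replace}]
Let $m=m(\eps)$, and let $\cA$ be a rule with sample size $m$ and excess risk less than $\eps$. For a distribution $\nu$ put $Q^\nu=\E_{z\sim\nu^m}\cA(z)$, and let $Q=Q^\mu$. Define
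\[
 \mathcal B=\{\nu:\KL(\nu\|\mu)\le6\beta\},\qquad \mathcal P=\{P:\KL(P\|Q)\le6\beta m\}.
\]
Both sets are convex, and $\mathcal P$ is compact. If $\nu\in\mathcal B$, then data processing gives $\KL(Q^\nu\|Q)\le m\KL(\nu\|\mu)$, so $Q^\nu\in\mathcal P$. Hence for every $x\in\cX$,
\[
 \sup_{\nu\in\mathcal B}\ \min_{P\in\mathcal P}\ \big(F^\nu(P)-F^\nu(x)\big)\le\eps .
\]
The payoff is affine in $P$ and in the vector $(F^\nu(y))_{y\in\cX}$. These vectors form a convex subset of $[0,1]^{\cX}$, and we may pass to its closure. The finite-dimensional minimax theorem gives $P(x)\in\mathcal P$ with
\begin{equation}\label{eq:dominate}
 \E_{\nu'}[\Delta]\ge-\eps\qquad\text{for all }\nu'\in\mathcal B,
\end{equation}
where $\Delta=\Delta(x,\cdot)\in[-1,1]$. This contains the first inequality in \eqref{eq:replace}.

For the second, let $\KL(\nu\|\mu)\le\beta$, and tilt $\nu$ towards the samples on which the replacement does badly:
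\[
 d\nu'=\frac{2-\Delta}{Z}\,d\nu,\qquad Z=\E_\nu[2-\Delta]\in[1,3].
\]
Then $\nu'\le3\nu$. Let $\phi=d\nu/d\mu$. Since $\phi\log\phi\ge-1/e$, we have $\E_\nu[(\log\phi)_+]\le\beta+1/e$. Therefore
\[
 \KL(\nu'\|\mu)=\E_{\nu'}\Big[\log\frac{d\nu'}{d\nu}\Big]+\E_{\nu'}[\log\phi]\le\log3+3(\beta+1/e)\le6\beta .
\]
So \eqref{eq:dominate} applies to $\nu'$. It gives $\E_\nu[(2-\Delta)\Delta]\ge-\eps Z\ge-3\eps$, as required.
\end{proof}

The next lemma holds for every sequence of samples. Its second-order term is weighted by the comparator, not by the learner.

\begin{lemma}\label{lem:prod}
For every $r\in\cC$ and all $\xi_1,\dots,\xi_T$, the iterates \eqref{eq:algo} satisfy
\[
 \sum_{t=1}^T\big(f(\pi_t,\xi_t)-f(r_J,\xi_t)\big)\le\sum_{j=1}^J\bigg(\frac{6\beta m_j}{\eta_j}+\eta_j\sum_{t=1}^T\ip{r_j,\Delta_j(\cdot,\xi_t)^2}\bigg).
\]
\end{lemma}

\begin{proof}
For $q\in\cC$, each $q_j$ is a mixture of the distributions $P_j(x)$. So $\KL(q_j\|Q_j)\le6\beta m_j$ by convexity. In particular $z^1$ is positive on all retained coordinates, and $B(r,z^1)\le\sum_j6\beta m_j/\eta_j$. Also $q_{j-1}=q_jP_{j-1}$, so the increments telescope:
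\begin{equation}\label{eq:telescope}
 \sum_{j=1}^J\ip{q_j,\Delta_j(\cdot,\xi)}=f(q_1,\xi)+\sum_{j=2}^J\big(f(q_j,\xi)-f(q_{j-1},\xi)\big)=f(q_J,\xi).
\end{equation}

The compact convex set $\cC$ contains a point that is positive on all retained coordinates. Hence the projection of a positive vector is positive. Since $|\eta_j\Delta_j|\le1/2$, all iterates are positive. The Pythagorean inequality for Bregman projections gives $B(r,q^t)\le B(r,z^t)$. Write $\Delta_j^t=\Delta_j(\cdot,\xi_t)$. Using $-\log(1-y)\le y+y^2$ for $|y|\le1/2$,
\begin{align*}
 B(r,z^{t+1})-B(r,z^t)&\le B(r,z^{t+1})-B(r,q^t)\\
 &=\sum_j\Big(-\frac1{\eta_j}\ip{r_j,\log(1-\eta_j\Delta_j^t)}-\ip{q_j^t,\Delta_j^t}\Big)\\
 &\le\sum_j\ip{r_j-q_j^t,\Delta_j^t}+\sum_j\eta_j\ip{r_j,(\Delta_j^t)^2}.
\end{align*}
By \eqref{eq:telescope}, the first sum in the last line equals $f(r_J,\xi_t)-f(\pi_t,\xi_t)$. Sum over $t$ and use $B\ge0$.
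\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
First let $\cX$ be finite. Let $\bar\nu=\frac1T\sum_t\E[\cD_t]$ be the law of the sample in a uniformly random round. This is a fixed distribution, even for an adaptive SEA, and $\E\sum_t\psi(\xi_t)=T\,\E_{\bar\nu}[\psi]$ for every fixed bounded $\psi$. By convexity, $\KL(\bar\nu\|\mu)\le\bar\beta_T\le\beta$.

Write $\bar F=F^{\bar\nu}$. The expected regret $\E[R_T(u)]$ is largest when $u$ minimizes $\bar F$, so we consider that $u$. Put $r=r^u$ and $L_j=\bar F(r_j)-\bar F(u)\ge0$. The first inequality in \eqref{eq:replace} gives $L_J\le\eps_J$ and $L_j\le L_{j+1}+\eps_j$. Hence
\[
 0\le L_j\le2\eps_j\qquad(j\in[J]).
\]
For $j\ge2$, average the second inequality in \eqref{eq:replace}, at accuracy $\eps_{j-1}$, over $x\sim r_j$. This gives
\[
 \E_{\xi\sim\bar\nu}\ip{r_j,\Delta_j(\cdot,\xi)^2}\le3\eps_{j-1}+2(L_j-L_{j-1})\le10\,\eps_j .
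\]
For $j=1$ the left-hand side is at most $1\le10\,\eps_1$. Now take expectations in Lemma~\ref{lem:prod}. Since $\E f(x_t,\xi_t)=\E f(\pi_t,\xi_t)$,
\[
 \E[R_T(u)]\le TL_J+\sum_{j=1}^J\Big(\frac{6\beta m_j}{\eta_j}+10\,\eta_jT\eps_j\Big)
 \le\eps_JT+\sum_{j=1}^J\Big(2\sqrt{60\,\beta T\eps_jm_j}+12\beta m_j\Big).
\]

For general $\cX$, run the algorithm on the finite subset from \ref{A2}, and round the outputs of the $J$ learning rules to this subset. For small $\delta$ their excess risks remain below $\eps_j$, and the comparator changes the bound by at most $\delta T$. Since $2\sqrt{60}<16$, a small enough $\delta$ gives \eqref{eq:dudley}.

Finally assume \ref{A3}, so that $m_j\le2(A/\eps_j)^p$. Let $a=(A^p\beta/T)^{1/(p+1)}$. The claim is $\E[R_T(u)]\le112\,aT$, which is trivial if $a>1/2$. Otherwise choose $J$ with $a\le\eps_J<2a$. As $p\ge2$, the two sums in \eqref{eq:dudley} are bounded by geometric series with ratios at least $\sqrt2$ and $4$. Using $A^p\beta=Ta^{p+1}$, we obtain
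\[
 \E[R_T(u)]\le\Big(2+\frac{16\sqrt2}{1-2^{-1/2}}+24\cdot\frac43\Big)aT\le112\,aT.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The problem.}
The construction has integer parameters $K,w\ge1$ with $2^w\ge2K$, and an amplitude $b\in(0,1]$. Let $H=Kw$ and $\Theta=\{0,1\}^H$. Identify $\{0,1\}^w$ with the field $\FF$ of size $2^w$, and split each $\theta\in\Theta$ into consecutive words $\theta^{(1)},\dots,\theta^{(K)}\in\FF$. Let $\cX\subset\RR^\Theta$ be the set of probability vectors, and write $x(S)=\sum_{\theta\in S}x_\theta$. For a binary string $v$, the \emph{cylinder} $C_v$ is the set of $\theta$ with prefix $v$. The space $\Xi$ contains three kinds of samples.
\begin{itemize}
\item The \emph{null} sample has loss $0$.
\item A \emph{reveal} $(h,e)$, with $0\le h<H$ and $e\in\{0,1\}$, has loss
\[
 \max_{v\in\{0,1\}^h}x(C_{ve}).
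\]
\item A \emph{check} $(i,z,y,s)$, with $0\le i<K$, $z,y\in\FF$ and $s$ a binary string of length less than $w$, has loss $\frac b2\,x(U_{i,z,y})+\frac b2\,x(V_{i,s})$, where
\[
 U_{i,z,y}=\Big\{\theta:\sum_{l=1}^i\theta^{(l)}z^{l-1}\ne y\Big\},\qquad
 V_{i,s}=\big\{\theta:\ s\text{ is not a prefix of }\theta^{(i+1)}\big\}.
\]
\end{itemize}
There are at most $2Kw+K2^{3w}\le2^{4w}$ samples other than the null sample, so $|\Xi|\le2^{5w}$. Let $\mu$ give mass $1/2$ to the null sample and spread the rest uniformly over the others.

Call the zero map, the maps $x\mapsto x(C_v)$ and the check losses \emph{pieces}. Every piece is linear with values in $[0,1]$ on $\cX$, and every loss is a maximum of pieces. Define $\|x\|=\max_g|g(x)|$, where $g$ ranges over the pieces. This is a norm on $\RR^\Theta$ because singletons are cylinders. In this norm $\cX$ has diameter at most $1$, and all losses are convex and $1$-Lipschitz. In particular \ref{A2} holds. We write $\delta_\theta$ for the vertex of $\cX$ at $\theta$.

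\begin{lemma}[I.I.D.\ data are easy]\label{lem:easy}
For every $n\ge2$ there is a rule with sample size $n-1$ and excess risk at most
\[
 2C_0\Big(n^{-1/2}+b\min\big\{1,\sqrt{K/n}\big\}\Big).
\]
\end{lemma}

\begin{proof}
We first show that for any pieces $g_1,\dots,g_n$,
\begin{equation}\label{eq:rad}
 \E_\sigma\max_{x\in\cX}\sum_{i=1}^n\sigma_ig_i(x)\le C_0\Big(\sqrt n+b\sqrt{n\min\{K,n\}}\Big).
\end{equation}
The maximum is attained at a vertex. We view each $\theta$ as the function $S\mapsto\one\{\theta\in S\}$, and bound the VC dimension of these functions on each of the three families of sets.
\begin{itemize}
\item Two cylinders are nested or disjoint, so they cannot be shattered. The VC dimension is at most $1$.
\item The complements of two sets $V_{i,s}$ with the same $i$ are nested or disjoint. The VC dimension is at most $K$.
\item The complement of $U_{i,z,y}$ is the solution set of an affine equation on $\FF^K$. If several equations are shattered, then some point satisfies all of them, and each of them is violated by a point that satisfies all the others. Their linear parts are then linearly independent. The VC dimension is at most $K$.
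\end{itemize}
Splitting the sum into these three parts and applying \eqref{eq:vc} gives \eqref{eq:rad}.

For each finite multiset of samples, including the empty one, fix a minimizer over $\cX$ of its total loss. The rule keeps each sample independently with probability $1/2$, and outputs the expectation, over this selection, of the minimizer for the kept samples.

Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with law $\nu$, and write $f_i=f(\cdot,\xi_i)$. Let $y_\sigma$ be the minimizer for $\{\xi_i:\sigma_i=1\}$, and put $x_i^\pm=\E_\sigma[y_\sigma\mid\sigma_i=\pm1]$. Then $x_i^-$ is the output of the rule on the samples other than $\xi_i$. So the expected risk of the rule is $\frac1n\E\sum_if_i(x_i^-)$. For any $u\in\cX$, convexity and the definition of $y_\sigma$ give
\[
 \sum_if_i(x_i^+)\le2\,\E_\sigma\sum_{i:\sigma_i=1}f_i(y_\sigma)\le2\,\E_\sigma\sum_{i:\sigma_i=1}f_i(u)=\sum_if_i(u).
\]
Let $g_i\le f_i$ be a piece with $g_i(x_i^-)=f_i(x_i^-)$. It does not depend on $\sigma$, so
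\[
 \sum_i\big(f_i(x_i^-)-f_i(x_i^+)\big)\le\sum_ig_i(x_i^--x_i^+)=2\,\E_\sigma\sum_i(-\sigma_i)\,g_i(y_\sigma).
\]
By symmetry of $\sigma$, this is at most twice the left-hand side of \eqref{eq:rad}. Add the last two displays, take expectations and divide by $n$.
\end{proof}

\begin{lemma}[An SEA is hard]\label{lem:hard}
Let $H\le T$ and $0<\gamma\le1/2$. For every learner there are $\theta\in\Theta$ and an oblivious SEA with $\KL(\cD_t\|\mu)\le(1+8\gamma w)\log2$ for all $t$, such that
\[
 \E[R_T(\delta_\theta)]\ge\tfrac1{16}\min\{H,\gamma bT\}.
\]
\end{lemma}

\begin{proof}
Draw $\theta$ uniformly from $\Theta$. Let $\ell=\lfloor T/H\rfloor$ and $\rho=\min\{\gamma,1/(2\ell)\}$. The SEA runs stages $h=0,\dots,H-1$ of $\ell$ rounds each, and plays the null sample in the remaining rounds. Write $h=iw+i'$ with $0\le i'<w$. In each round of stage $h$ the sample is, independently,
\begin{itemize}
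\item with probability $\rho$, the reveal $(h,1-\theta_{h+1})$;
\item with probability $\gamma$, the check $(i,z,y,s)$, where $z$ is uniform in $\FF$, $y=\sum_{l\le i}\theta^{(l)}z^{l-1}$, and $s$ consists of the first $i'$ bits of $\theta^{(i+1)}$;
\item otherwise, the null sample.
\end{itemize}
The action $\delta_\theta$ has loss zero on all these samples. Moreover,
\[
 \KL(\cD_t\|\mu)\le\E_{\xi\sim\cD_t}\log\frac1{\mu(\xi)}\le\log2+(\rho+\gamma)\log2^{4w}\le(1+8\gamma w)\log2 .
\]

Fix a round $t$ of stage $h$, and let $v=\theta_1\cdots\theta_h$. With probability at least $1-\ell\rho\ge1/2$, no reveal has occurred earlier in this stage. Condition on this event, on $v$, on the past samples and on $x=x_t$. The earlier stages and the checks of the current stage depend on $\theta$ only through $v$. So $\theta_{h+1}$ is still uniform, and the expected loss of a reveal is at least
\[
 \tfrac12\big(x(C_{v0})+x(C_{v1})\big)=\tfrac12\,x(C_v).
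\]
Now take any $\theta'\notin C_v$. If $\theta'$ differs from $\theta$ in one of the first $i$ words, then the two polynomials in $z$ differ and have degree less than $K\le|\FF|/2$. In that case $\theta'\in U_{i,z,y}$ with probability at least $1/2$. Otherwise $\theta'\in V_{i,s}$. So the expected loss of a check is at least $\frac b4(1-x(C_v))$. The conditional expected loss in round $t$ is thus at least
\[
 \frac\rho2\,x(C_v)+\frac{\gamma b}4\big(1-x(C_v)\big)\ge\frac14\min\Big\{\frac1\ell,\gamma b\Big\}.
\]
Losses are nonnegative, and the stages contain $H\ell\ge T/2$ rounds. The expected total loss is therefore at least $\frac18\min\{H,\gamma bH\ell\}\ge\frac1{16}\min\{H,\gamma bT\}$. Some fixed $\theta$ attains at least this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $A_0=4C_0$ and $A'=A/A_0\ge1$. With $w$ as in the theorem, set
\[
 K_*=\Big(\frac{A'T}w\Big)^{\frac p{p+1}},\qquad K=\lfloor K_*\rfloor,\qquad b=A'K_*^{-1/p},\qquad\gamma=\frac\beta{20w}.
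\]
Since $w\le3(\beta+\log T)$, the assumption on $T$ gives $T/w\ge(A')^p$. Hence $K_*\ge(A')^p\ge1$ and $b\le1$. A direct calculation gives $bT=wK_*$. It follows that $bT/2\le H\le bT\le T$, and that $2^w\ge2T\ge2K$. So the parameters are admissible.

Since $p\ge2$, we have $b\min\{1,\sqrt{K/n}\}\le b\,(K/n)^{1/p}\le A'n^{-1/p}$. By Lemma~\ref{lem:easy}, applied with $n+1$ in place of $n$, the excess risk with $n$ samples is at most $2C_0(1+A')n^{-1/p}\le An^{-1/p}$. Thus \ref{A1} and \ref{A3} hold.

Next apply Lemma~\ref{lem:hard}. The divergence is at most $(1+2\beta/5)\log2\le\beta$, because $\beta\ge1$. Since $\gamma\le1/20$, we have $\gamma bT\le H$. The regret is therefore at least
\[
 \frac{\gamma bT}{16}=\frac{\beta K_*}{320}=\frac1{320}\Big(\frac{\beta}{A_0w}\Big)^{\frac p{p+1}}(AT)^{\frac p{p+1}}\beta^{\frac1{p+1}}.
\]
Finally, $1\ge\beta/w\ge\frac16\min\{1,\beta/\log T\}$, which gives the claim with $c=1/(1920A_0)$.
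\end{proof}

\subsection{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

\begin{proof}
Fix $u$ and a base measure $\mu$ for the SEA. Let $n=\lceil\eps^{-2}\log T\rceil$, so that $s=mn$. Each block has at most $T^m$ experts, so the regret against any mixture of them is at most $\sqrt{(sm\log T)/2}\le\eps s$. There are at most $T/s$ blocks after the first. It remains to find in each block a mixture that competes with $u$.

An index sequence $I\in[T]^s$ lists $n$ tuples of $m$ samples. Let $\pi_I$ be the average of the outputs of $\cA$ on these tuples, and let
\[
 E_I=\{\xi\in\Xi:f(\pi_I,\xi)>f(u,\xi)+2\eps\}.
\]

\paragraph{Step 1: a mixture that is good on the past.}
We claim that for every $\tau$ there is $I\in[\tau]^s$ such that $E_I$ contains none of $\xi_1,\dots,\xi_\tau$. This follows \cite{dmy}. For each distribution $\nu$ on these samples, the guarantee of $\cA$ yields an expert $\pi$ with $F^\nu(\pi)\le F^\nu(u)+\eps$. By the minimax theorem for finite games, some mixture of experts has loss at most $f(u,\xi_t)+\eps$ on every $\xi_t$ with $t\le\tau$. Draw $n$ experts from this mixture. By Hoeffding's inequality, their average exceeds $f(u,\xi_t)+2\eps$ for some $t\le\tau$ with probability at most $Te^{-2n\eps^2}<1$. So a suitable $I$ exists. Let $I(\tau)$ be the first one in lexicographic order. It depends only on $\xi_1,\dots,\xi_\tau$.

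\paragraph{Step 2: from past samples to past distributions.}
Let $S=s+s\log(kT)+2\log T$. We claim that with probability at least $1-1/T$,
\begin{equation}\label{eq:past}
 \sum_{t\le\tau}\cD_t(E_{I(\tau)})\le S\qquad\text{for all }\tau\le T.
\end{equation}
Fix $\tau$ and $I\in[\tau]^s$. Call this pair \emph{bad} if $E_I$ contains none of $\xi_1,\dots,\xi_\tau$ and $\sum_{t\le\tau}\cD_t(E_I)>S$. Let $\PP'$ be the law of the game in which both players keep their strategies, but the samples in the rounds listed in $I$ are drawn from $\mu$. Smoothness gives $\PP\le k^s\,\PP'$. Under $\PP'$ those samples can be drawn before the game starts. Conditionally on them, $E_I$ is a fixed set, and every other $\xi_t$ still has law $\cD_t$ given the past. Since $(1-y)e^y\le1$, the product
\[
 \prod_{t\le\tau,\ t\notin I}\one\{\xi_t\notin E_I\}\,e^{\cD_t(E_I)}
\]
has expectation at most $1$ under $\PP'$. If the pair is bad, this product exceeds $e^{S-s}$. Hence $\PP[\text{bad}]\le k^se^{-(S-s)}=T^{-s-2}$. A union bound over at most $T^{s+1}$ pairs proves \eqref{eq:past}.

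\paragraph{Step 3: from past distributions to the next block.}
This step uses that a smooth adversary can seldom visit new regions, an idea also used in \cite{brs,blanchard}. Let $\phi_t=d\cD_t/d\mu\le k$ and $\Phi_\tau=\sum_{t\le\tau}\phi_t$, and put $\lambda=\sqrt{kTS}$. Consider a block $(\tau,\tau']$. Under \eqref{eq:past}, the set $E_{I(\tau)}\cap\{\Phi_\tau\ge\lambda\}$ has $\mu$-measure at most $S/\lambda$. Therefore
\[
 \sum_{t=\tau+1}^{\tau'}\cD_t(E_{I(\tau)})\le\frac{ksS}\lambda+\int\one\{\Phi_\tau<\lambda\}\,(\Phi_{\tau'}-\Phi_\tau)\,d\mu .
\]
At each point, $\Phi$ is nondecreasing in time and grows by at most $ks$ per block. So the integrands sum over the blocks to at most $\lambda+ks$. The left-hand sides, summed over all blocks after the first, are thus at most $kTS/\lambda+\lambda+ks=2\lambda+ks$.

\paragraph{Step 4: conclusion.}
In the block after round $\tau$ we have
\[
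 f(\pi_{I(\tau)},\xi_t)\le f(u,\xi_t)+2\eps+\one\{\xi_t\in E_{I(\tau)}\},
\]
and the indicator has conditional expectation $\cD_t(E_{I(\tau)})$. The first block costs at most $s$, and the failure of \eqref{eq:past} costs at most $1$ in expectation. Altogether,
\[
 \E[R_T(u)]\le3\eps T+2\lambda+ks+s+1 .
\]
If $kS\le T$, each of the last three terms is at most $\lambda$. If $kS>T$, then $\lambda>T$. In both cases $\E[R_T(u)]\le3\eps T+5\lambda$. For $T\ge3$ we have $S\le4s\log(kT)\le8m\,\eps^{-2}\log^2(kT)$, and $5\sqrt8\le15$.
\end{proof}

\section{Proofs of Section~\ref{sec:implications}}\label{app:implications}

\begin{proof}[Proof of Corollary~\ref{cor:smoothed}]
The upper bound is Theorem~\ref{thm:upper} with $\beta=\log k$. For the lower bound, apply Theorem~\ref{thm:lower} with $\beta=\frac15\log_2k-1$. Then $\beta\ge\log_2(2T)$ and $\beta=\Theta(\log k)$. Also $\beta+\log T\le\log k$, so the condition on $T$ holds. Since $w\le\beta+1$, we have $|\Xi|\le k$. Every SEA on $\Xi$ is therefore $k$-smooth with respect to the uniform distribution.
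\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Use the construction of Appendix~\ref{app:lower} with $A=A_0$, $p=2$ and $\beta=\log_2(2T)$. Then $|\Xi|\le(4T)^5$. Part (ii) follows from \ref{A3}, Theorem~\ref{thm:lower}, and Theorem~\ref{thm:upper} applied with the uniform reference.

For part (i), note that the dual unit ball is the absolutely convex hull of the pieces. So each listed loss can be written as $g=g'+g''$, where $g'$ is an absolutely convex combination of cylinder pieces and $|g''|\le b$ on $\cX$. In lexicographic order, cylinders are intervals of $\Theta$. Hence $\theta\mapsto g'(\delta_\theta)$ has total variation at most $2$. We can therefore cut $\Theta$ into at most $2NT+1$ intervals such that, on each interval, each of the $N$ functions $g'$ varies by at most $1/T$.

Run exponential weights on the vertices in each interval. There the losses have range at most $2b+1/T$. Since $b^2H\le w$ and $H\le T$, the regret is at most $(2b+1/T)\sqrt{TH}\le2\sqrt{wT}+1$. Combining these learners by exponential weights adds $O(\sqrt{T\log(NT)})$. As $w=O(\log T)$, the claim follows.
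\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learnable}]
Suppose the problem is learnable, and fix $\eps$. By Theorem~\ref{thm:unknown}, the minimax regret divided by $T$ has limit superior at most $3\eps$. Since $\eps$ is arbitrary, the regret is $o(T)$. Conversely, every i.i.d.\ source is $1$-smooth with respect to its own law. So the rule that runs the online learner on $T$ samples and outputs $\frac1T\sum_t\pi_t$ has excess risk $o(1)$.
\end{proof}

\end{document}
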